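# The Minimax Rate of Stochastic Convex Optimization with an Unknown Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization over a known convex body in $\mathbb R^d$, when the problem is well scaled in some Euclidean norm that the algorithm is not told. Given that norm, preconditioned stochastic gradient descent has error $N^{-1/2}$ after $N$ oracle calls. We show that without it the minimax error is
$$\min\{1,\ d^{1/8}N^{-3/8},\ d^{1/4}N^{-1/2}\}$$
for all $d$ and $N$, up to a factor $O(\ln^{5/4}(2d))$.

For $d^{1/3}\ll N\ll d$, this improves polynomially on the guarantees of adaptive gradient methods. The algorithm for that range never estimates a preconditioner. It adds Gaussian noise that is small in every admissible norm at once, and runs an accelerated method on the smoothed objective. The lower bound holds for all randomized algorithms. It also gives an exponential separation for exact gradients: an accuracy that costs $O(\ln^2d)$ calls with the preconditioner costs $\tilde\Theta(d^{1/3})$ calls without it.

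## 1 Introduction

The guarantee of stochastic gradient descent (SGD) depends on the coordinates in which it is run. With preconditioner $H$, the error after $N$ steps is at most $L_HD_H/\sqrt N$. Here $D_H$ is the diameter of the feasible set in the norm defined by $H$, and $L_H$ is the size of the gradients in the dual norm. The best $H$ depends on the objective, so it is rarely available in advance.

Adaptive gradient methods were introduced to remove this difficulty [MS10, DHS11]. McMahan and Streeter match the best diagonal preconditioner on boxes, and the best full one on ellipsoids, within a constant factor. For a general feasible set their guarantee degrades with its distance from these shapes, and they leave that case open. Carmon and Hinder [CH24] study the price of not knowing the two scalars, distance and gradient size, when the norm is fixed. To our knowledge, the price of not knowing the norm itself has not been determined.

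In this paper we determine it, up to a polylogarithmic factor, for every dimension and every oracle budget.

### 1.1 Problem Definition

Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. An *instance* consists of a convex function $f:\mathbb R^d\to\mathbb R$ and a stochastic first-order oracle [NY83]. On a query $x\in\mathbb R^d$, the oracle uses fresh randomness to return a vector $g$ with $\mathbb E g\in\partial f(x)$.

The instance is *admissible* if there exists $H\succ0$ such that
$$\|x-y\|_H\le1\ \text{ for all }x,y\in K,\qquad \mathbb E\|g\|_{H^{-1}}^2\le1\ \text{ at every query}.\tag{1}$$
This normalizes $L_HD_H$ to one.

An algorithm knows $K$ and $N$, but not $H$. It may be randomized, makes at most $N$ adaptive oracle calls, and outputs $\hat x\in K$. Its *error* is $f(\hat x)-\min_Kf$. Define
$$\mathsf{Risk}(K,N)=\inf_{\text{algorithms}}\ \sup_{\text{admissible instances}}\mathbb E\Big[f(\hat x)-\min_Kf\Big],\qquad \mathsf{Risk}(d,N)=\sup_{K\subset\mathbb R^d}\mathsf{Risk}(K,N).$$
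If $H$ is revealed, the corresponding minimax risk is $\Theta(N^{-1/2})$ [NY83].

### 1.2 Our Contributions

**The minimax rate:** Our main result is the following.

**Theorem 1.1** (Corollary 3.3 and Theorem 4.1). *Let $\psi(d,N)=\min\{1,d^{1/8}N^{-3/8},d^{1/4}N^{-1/2}\}$. There are absolute constants $c,C>0$ such that for all $d,N\ge1$,*
$$\frac{c\,\psi(d,N)}{\ln^{5/4}(2d)}\le\mathsf{Risk}(d,N)\le C\,\psi(d,N).$$

There are three regimes.

| Budget | $H$ known | $H$ unknown, up to logarithms |
|---|---|---|
| $N\le d^{1/3}$ | $N^{-1/2}$ | $1$ |
| $d^{1/3}\le N\le d$ | $N^{-1/2}$ | $d^{1/8}N^{-3/8}$ |
| $N\ge d$ | $N^{-1/2}$ | $d^{1/4}N^{-1/2}$ |

**A faster algorithm in high dimension:** After a suitable change of variables, the bound for full-matrix AdaGrad gives error $O(\sqrt{d/N})$. The best guarantee that we can extract from later work is $\tilde O(d^{1/4}N^{-1/2})$ (Section 1.4), which is vacuous for $N\le\sqrt d$. Our algorithm has error $O(d^{1/8}N^{-3/8})$, with no logarithmic factor. It is nontrivial as soon as $N\gg d^{1/3}$.

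**Lower bounds for a fixed objective:** The only earlier lower bound we know for this problem is the classical $\Omega(N^{-1/2})$. We prove that a polynomial loss in the dimension is necessary, with the right exponents in all three regimes.

**An exponential separation without noise:** Even with exact values and subgradients, withholding $H$ raises the cost of accuracy $\Theta(1/\ln d)$ from $O(\ln^2d)$ to $\tilde\Theta(d^{1/3})$ calls (Theorem 5.1).

### 1.3 Techniques

**Noise that is small in every admissible norm.** We choose coordinates from $K$ alone so that every $H$ in (1) has $\operatorname{tr}H\le1$. A standard Gaussian vector then has mean squared $H$-norm at most one, whichever $H$ is correct. Measuring isotropic noise in a seminorm that the algorithm never sees is a device from private optimization [SSTT21, KRRT20]. Here it lets us apply randomized smoothing [DBW12] with a bias that does not depend on $d$.

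**Working in two norms.** The gradient of the smoothed function is Lipschitz from the *known* Euclidean norm to the *unknown* dual norm. We run the contracting proximal method of Doikov and Nesterov [DN20] in the known norm. We solve its subproblems by a conditional gradient method, whose errors can be measured in the unknown norm. The inner method uses recursive momentum [CO19, ZSM+20], and it estimates gradient differences by reweighting Gaussian samples, as in [CJJ+23].

**Hiding a preconditioner.** The hard objective combines Nemirovski's chain [Nem94] with a wall function similar to that of Bubeck et al. [BJL+19]. The oracle exposes a new direction only with small probability, following Arjevani et al. [ACD+23].

The difficulty is that every instance must be easy once $H$ is known, although the feasible set is public. We place the candidate solutions at the leaves of a random tree. Each root-to-leaf path then has a good preconditioner of its own.

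### 1.4 Other Related Work

Gupta, Koren and Singer [GKS17] and Xie et al. [XWR+25] analyze adaptive methods over structured families of preconditioners. Cheng, Levy and Duchi [CLD19] study when Euclidean methods are minimax optimal for a given geometry. Koren and Livni [KL17] give an affine-invariant online method, whose bound has order $\sqrt{d/N}$ here up to logarithms.

Cutkosky [Cut20] proves regret $\tilde O\big((u^\top S^{1/2}u\cdot\operatorname{tr}S^{1/2})^{1/2}\big)$ against a comparator $u$, where $S=\sum_tg_tg_t^\top$ and the gradients are bounded. Combined with Lemma 2.1 below, this expression gives error $\tilde O(d^{1/4}N^{-1/2})$. We therefore claim no novelty for that branch of the upper bound, and include a short proof under (1) for completeness.

To reach error $\varepsilon$, our algorithm uses $O(d^{1/3}\varepsilon^{-2/3})$ outer rounds. The same quantity appears as the parallel depth in [BJL+19, CJJ+23]. In those works the norm is known, and smoothing reduces the depth but not the number of oracle calls.

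### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H=\sqrt{x^\top Hx}$. When $H$ is fixed, $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$. The Euclidean projection onto $K$ is $\Pi_K$, and $x^*$ is a minimizer of $f$ over $K$. We let $[k]=\{1,\dots,k\}$, and $\mathbf 1_J$ is the indicator vector of $J$. The letters $c,C$ denote positive absolute constants that may change between appearances.

## 2 Background

**John position.** Admissibility and error are unchanged by an invertible linear change of variables. For the upper bounds we may therefore assume that the minimum-volume ellipsoid containing $K-K$ is the ball of radius $\sqrt d$. We then say that $K$ is *in position*.

**Lemma 2.1.** *If $K$ is in position, its Euclidean diameter is at most $\sqrt d$, and every $H$ satisfying (1) has $\operatorname{tr}H\le1$.*

*Proof.* The first claim holds by definition. John's theorem [Joh48] gives points $z_i\in K-K$ and a probability vector $(p_i)$ with $\sum_ip_iz_iz_i^\top=I$. Hence $\operatorname{tr}H=\sum_ip_i\|z_i\|_H^2\le1$. ∎

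**Concentration.** We use three standard facts [Bal97, Ver18]. Let $u$ be uniform on the unit sphere of $\mathbb R^m$.

- **(F1)** For every $z$ and $\tau>0$, $\Pr(|\langle u,z\rangle|>\tau\|z\|)\le2e^{-m\tau^2/2}$.
- **(F2)** If $\chi$ is 1-Lipschitz and $a>0$, then $\Pr(\chi(u)>\mathbb E\chi(u)+a)\le2e^{-cma^2}$.
- **(F3)** For $B$ independent copies of $u$, the largest difference between the empirical and true measure of a halfspace has expectation at most $C\sqrt{m/B}$.

## 3 Analysis of the Smoothed Proximal Method

Throughout this section $K$ is in position.

### 3.1 Algorithm Description

Fix $\rho>0$ and let $\nu_x$ be the density of $\mathcal N(x,\rho^2I)$. We use two estimators. Each makes one oracle call and uses fresh randomness.

- $\mathsf{Grad}(x)$ queries a point $y\sim\nu_x$ and returns the answer.
- $\mathsf{Diff}(x,x')$ queries $y\sim(\nu_x+\nu_{x'})/2$, receives $g$, and returns $2\,\dfrac{\nu_{x'}(y)-\nu_x(y)}{\nu_{x'}(y)+\nu_x(y)}\,g$.

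> **Algorithm 1: Smoothed proximal method**
>
> **Input:** integers $T,n\ge1$ and a point $x_0=z_0\in K$.
>
> Set $\rho=n^{-1/2}$ and $b=17\sqrt{T/d}$. For $t=1,\dots,T$:
> 1. Set $\alpha_t=2/(t+1)$ and $\beta_t=b/t$.
> 2. Set $z_t=\mathsf{Prox}(x_{t-1},z_{t-1},\alpha_t,\beta_t)$.
> 3. Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.
>
> **Result:** $x_T$.
>
> **Subroutine** $\mathsf{Prox}(x,z,\alpha,\beta)$
>
> Write $X(u)=(1-\alpha)x+\alpha u$. Set $u_0=z$ and $m_0=\mathsf{Grad}(X(u_0))$. For $j=1,\dots,n$, with $\gamma_j=2/(j+2)$:
> 1. Set $s_j=\Pi_K(z-m_{j-1}/\beta)$.
> 2. Set $u_j=(1-\gamma_j)u_{j-1}+\gamma_js_j$.
> 3. If $j<n$, set $m_j=(1-\gamma_j)\big[m_{j-1}+\mathsf{Diff}(X(u_{j-1}),X(u_j))\big]+\gamma_j\,\mathsf{Grad}(X(u_j))$.
>
> Return $u_n$.

Once $K$ is in position, an inner step costs at most two oracle calls, one projection and $O(d)$ further operations.

### 3.2 Error Analysis

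**Theorem 3.1** (Appendix A). *Algorithm 1 makes at most $2nT$ oracle calls. On every admissible instance,*
$$\mathbb Ef(x_T)-f(x^*)\le\frac7{\sqrt n}+\frac{35\sqrt d}{T^{3/2}}.$$

For large budgets we use the online Newton step [HAK07].

**Proposition 3.2** (Appendix C.3). $\mathsf{Risk}(d,N)\le\sqrt2\,d^{1/4}N^{-1/2}$.

**Corollary 3.3.** $\mathsf{Risk}(d,N)\le C\psi(d,N)$.

*Proof.* By (1) and Jensen's inequality, $f$ has a subgradient of dual norm at most one at every point. So $f$ is 1-Lipschitz in $\|\cdot\|_H$, and every point of $K$ has error at most one.

Put $M=N/2$. If $M<d^{1/3}$, this trivial bound is at most $Cd^{1/8}N^{-3/8}$. Otherwise take $n=\lfloor M^{3/4}d^{-1/4}\rfloor$ and $T=\lfloor(Md)^{1/4}\rfloor$. Both are at least one, $2nT\le N$, and both terms in Theorem 3.1 are $O(d^{1/8}N^{-3/8})$. Proposition 3.2 gives the remaining branch. ∎

### 3.3 Proof sketch

Let $F(x)=\mathbb Ef(x+\rho Z)$ with $Z\sim\mathcal N(0,I)$. The analysis rests on a smoothness inequality that contains one factor of each norm.

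**Lemma 3.4** (Appendix C.1). *The function $F$ is convex, differentiable and 1-Lipschitz in $\|\cdot\|_H$, and $f\le F\le f+\rho$. The estimators satisfy*
$$\mathbb E\,\mathsf{Grad}(x)=\nabla F(x),\qquad\mathbb E\|\mathsf{Grad}(x)\|_*^2\le1,$$
$$\mathbb E\,\mathsf{Diff}(x,x')=\nabla F(x')-\nabla F(x),\qquad\mathbb E\|\mathsf{Diff}(x,x')\|_*^2\le\|x'-x\|^2/\rho^2.$$
*Moreover,*
$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\frac{\|x'-x\|_H\,\|x'-x\|}{2\rho}.\tag{2}$$

Each inner step is a small multiple of a vector in $K-K$, so it is automatically short in $\|\cdot\|_H$. It may be long in the Euclidean norm, which increases both the last term of (2) and the variance of $\mathsf{Diff}$. However, a long step also gains a quadratic amount from the strong convexity of the proximal term. This gain absorbs both costs, so the method needs no trust region or line search.

## 4 A Matching Lower Bound

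**Theorem 4.1** (Appendix B). *For all $d,N\ge1$, $\mathsf{Risk}(d,N)\ge c\,\psi(d,N)/\ln^{5/4}(2d)$.*

### 4.1 The feasible set

Let $c_0\le1/26$ be a sufficiently small absolute constant, and let $d_0$ be a sufficiently large one. Assume
$$d\ge d_0,\qquad1\le k\le c_0\sqrt{d/\ln d},\qquad B=d^9,\qquad\tau=4\sqrt{(\ln d)/d}.\tag{3}$$
In particular, $k\le d/2$ and $40k^2\tau^2\le1$.

Consider the complete $B$-ary tree of depth $k$, with a unit vector $v(a)$ at each non-root node $a$. For a leaf $\pi\in[B]^k$, write $v_s^\pi=v(\pi_1,\dots,\pi_s)$. Let $U_\pi$ be the matrix with columns $v_1^\pi,\dots,v_k^\pi$.

**Lemma 4.2** (Appendix C.2). *The vectors can be chosen so that:*

1. *Every $U_\pi$ has orthonormal columns.*
2. *For every internal node and every $z\in\mathbb R^d$, at most a $d^{-3}$ fraction of its children $a$ have $|\langle v(a),z\rangle|>\tau\|z\|$.*
3. *For all leaves $\pi,\pi'$, there is $0\le j\le k$ with $\big\|U_\pi^\top\sum_sv_s^{\pi'}-\mathbf 1_{[j]}\big\|\le2$.*

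Fix such a tree and put $x_\pi=4\sum_sv_s^\pi$. Let $K$ be the convex hull of the Euclidean unit ball and all the points $x_\pi$. Let $\ell=\lfloor\log_2k\rfloor+1$.

**Lemma 4.3** (Appendix B.1). *For every leaf $\pi$ there is $H_\pi\succeq I/k$ such that $\|v_s^\pi\|_{H_\pi^{-1}}\le1$ for all $s$, and $K$ has $H_\pi$-diameter at most $D=26\ell$.*

### 4.2 The objective and the oracle

Fix $\pi$ and abbreviate $v_s=v_s^\pi$. For $0\le t\le k$, define
$$\Omega_t=\{w:\|w\|\le1,\ |\langle w,v_s\rangle|\le\tau\text{ for all }s\le t\},\qquad W_t(x)=\max_{w\in\Omega_t}\langle w,x\rangle.$$
Let $w_t(x)$ be the unique maximizer of least norm. With $\Lambda=10k\tau$, define the *wall* $V$ and the *chain* $h$ by
$$V(x)=\Lambda W_k(x),\qquad h(x)=\max_{s\in[k]}h_s(x),\qquad h_s(x)=4-\frac sk-\langle v_s,x\rangle.$$

Let $\varphi$ satisfy $\varphi(0)=0$ and $\varphi'(r)=\min\{1,\max\{0,r\}\}$. The objective is
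$$f_\pi=V+\varphi(h-V).$$
The map $(a,a')\mapsto a'+\varphi(a-a')$ is convex and nondecreasing in both arguments. Hence $f_\pi$ is convex, and
$$g(x)=-\theta v_\sigma+(1-\theta)\Lambda w_k(x)\in\partial f_\pi(x),$$
where $\theta=\varphi'(h(x)-V(x))$ and $\sigma$ is the least index attaining $h(x)$.

Since $h(x_\pi)<0\le V(x_\pi)$, we also have
$$\min_Kf_\pi\le f_\pi(x_\pi)=V(x_\pi)\le4k\tau\Lambda\le1.\tag{4}$$

Define $\tilde h$ in the same way as $h$, but replace $\langle v_s,x\rangle$ by zero whenever its absolute value is below $1/(2k)$. Put
$$\tilde\theta=\varphi'(\tilde h(x)-V(x)),\qquad\tilde g(x)=(1-\tilde\theta)\Lambda w_k(x).$$
For a parameter $p\in(0,1]$, the oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns
$$\tilde g(x)+\frac\xi p\big(g(x)-\tilde g(x)\big).\tag{5}$$

This has mean $g(x)$. To bound its second moment, use the dual norm of $H_\pi$. We have $\|\tilde g\|_*\le\Lambda\sqrt k$. Since $|\theta-\tilde\theta|\le1/(2k)$, we also have $\|g-\tilde g\|_*\le1+5\tau\sqrt k\le2$. The second moment of (5) is therefore at most $L^2$, where
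$$L=10k^{3/2}\tau+2/\sqrt p.\tag{6}$$
Dividing the objective and the oracle by $LD$ gives an admissible instance, with matrix $H_\pi/D^2$. This scaling does not depend on $\pi$.

**Proposition 4.4** (Appendix B.3). *Assume (3) and $N\le d$. For every algorithm that makes $N$ calls to (5), there is a leaf $\pi$ such that the expected error on $f_\pi$ is at least $\frac12\Pr(\mathrm{Bin}(N,p)<k)$. If $p=1$, this holds even when each call also returns $f_\pi(x)$.*

## 5 Interlude: Exact Gradients

The $d^{1/3}$ barrier persists when the oracle has no noise.

**Theorem 5.1.** *For $d\ge d_0$ there are a convex body $K\subset\mathbb R^d$ and a family of admissible instances, with oracles returning exact values and subgradients, such that the following holds. Every algorithm that makes fewer than $\lfloor(d/\ln d)^{1/3}\rfloor$ calls has expected error at least $c/\ln d$ on some instance of the family.*

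*Proof.* Take $k=\lfloor(d/\ln d)^{1/3}\rfloor$ and $p=1$. Then (3) holds, $L\le42$ and $D=O(\ln d)$. By Proposition 4.4, the expected error after rescaling is at least $1/(2LD)$. ∎

Given $H$, subgradient descent reaches error $\Theta(1/\ln d)$ in $O(\ln^2d)$ calls. Without $H$, Algorithm 1 reaches it in $O(d^{1/3}\ln^{8/3}d)$ calls. The exponent $1/3$ is therefore sharp.

## 6 Discussion

Up to logarithmic factors, withholding the preconditioner multiplies the number of calls needed for error $\varepsilon$ by
$$\min\{(d/\varepsilon^2)^{1/3},\ d^{1/2}\}.$$
The two terms come from different algorithms. For $N\ge d$, it is nearly optimal to learn a full matrix from the gradients. For $N\le d$, noise and acceleration attain the rate without learning any matrix.

Our results concern oracle complexity in the worst case over $K$. We do not charge for putting $K$ in position, and the hard body is built from exponentially many points. Algorithm 1 queries points outside $K$, which the lower bound also permits. The oracle (5) is not required to be the gradient of a convex sample loss.

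Three questions remain: the rate under that additional requirement, the exact logarithmic factor, and the noiseless complexity at polynomially small error.

## A Proof of Theorem 3.1

### A.1 The inner loop

Fix a call $\mathsf{Prox}(x,z,\alpha,\beta)$ with $x,z\in K$. Put
$$G(u)=\frac{F(X(u))}\alpha,\qquad R(u)=\frac\beta2\|u-z\|^2,\qquad\Phi=G+R,\qquad\mu=\frac{\beta\rho^2}{\alpha^2}.$$

**Lemma A.1.** *For every fixed $u\in K$,*
$$\mathbb E\Big[\Phi(u_n)+\frac\beta2\|u_n-u\|^2\Big]\le\Phi(u)+\frac6{\sqrt n}+\frac{38}{n\mu}.$$

*Proof.* Note that $\nabla G(u')=\nabla F(X(u'))$. Define
$$e_j=m_j-\nabla G(u_j),\qquad r_j=\frac\alpha\rho\|s_j-u_{j-1}\|,\qquad\Psi_j=\Phi(u_j)-\Phi(u)+\frac\beta2\|u_j-u\|^2.$$

*One step.* The displacement $X(u_j)-X(u_{j-1})$ has $H$-norm at most $\alpha\gamma_j$ and Euclidean norm $\rho\gamma_jr_j$. By (2),
$$G(u_j)\le G(u_{j-1})+\gamma_j\langle\nabla G(u_{j-1}),s_j-u_{j-1}\rangle+\tfrac12\gamma_j^2r_j.$$
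Since $R$ is quadratic,
$$R(u_j)=(1-\gamma_j)R(u_{j-1})+\gamma_jR(s_j)-\tfrac12\gamma_j(1-\gamma_j)\mu r_j^2.$$

The point $s_j$ minimizes the $\beta$-strongly convex function $\langle m_{j-1},\cdot\rangle+R$ over $K$. Combine this with the convexity of $G$ and the bound $\langle e_{j-1},u-s_j\rangle\le\|e_{j-1}\|_*$ to get
$$\langle\nabla G(u_{j-1}),s_j-u_{j-1}\rangle+R(s_j)\le\Phi(u)-G(u_{j-1})+\|e_{j-1}\|_*-\frac\beta2\|s_j-u\|^2.$$
Also, $\|u_j-u\|^2\le(1-\gamma_j)\|u_{j-1}-u\|^2+\gamma_j\|s_j-u\|^2$. These four relations give
$$\Psi_j\le(1-\gamma_j)\Psi_{j-1}+\gamma_j\|e_{j-1}\|_*+\tfrac12\gamma_j^2r_j-\tfrac12\gamma_j(1-\gamma_j)\mu r_j^2.$$

Let $a_j=(j+1)(j+2)/2$. For $j\ge1$,
$$a_j(1-\gamma_j)=a_{j-1},\qquad a_j\gamma_j=j+1,\qquad\tfrac12a_j\gamma_j^2\le1,\qquad\tfrac12a_j\gamma_j(1-\gamma_j)\ge j/3.$$
Moreover, $a_0=1$ and $\Psi_0=G(z)-G(u)\le1$. Multiplying by $a_j$ and summing gives
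$$a_n\Psi_n\le1+\sum_{j=1}^n(j+1)\|e_{j-1}\|_*+\sum_{j=1}^nr_j-\frac\mu3\sum_{j=1}^njr_j^2.\tag{7}$$

*Estimation error.* Let $Y=\mathbb E\sum_{j=1}^njr_j^2$, which is finite because $K$ is bounded. For $1\le i<n$,
$$a_ie_i=a_{i-1}e_{i-1}+a_{i-1}\delta_i+(i+1)\delta_i',$$
where $\delta_i$ and $\delta_i'$ are the deviations of the $i$-th $\mathsf{Diff}$ and $\mathsf{Grad}$ from their conditional means.

Given the past, these deviations are independent and centered. By Lemma 3.4, their second moments in the Hilbert norm $\|\cdot\|_*$ are at most $\gamma_i^2r_i^2$ and $1$. Since $a_{i-1}\gamma_i\le i$ and $\mathbb E\|e_0\|_*^2\le1$,
$$\mathbb E\|a_{j-1}e_{j-1}\|_*^2\le\sum_{i=0}^{j-1}(i+1)^2+\sum_{i=1}^{j-1}i^2\,\mathbb Er_i^2\le j^3+jY.$$
Using $(j+1)/a_{j-1}=2/j$, we obtain
$$\sum_{j=1}^n(j+1)\,\mathbb E\|e_{j-1}\|_*\le\sum_{j=1}^n\Big(2\sqrt j+2\sqrt{Y/j}\Big)\le2n^{3/2}+4\sqrt{nY}.$$

*Absorbing the movement.* Cauchy–Schwarz gives $\mathbb E\sum_jr_j\le\sqrt{nY}$. Taking expectations in (7) and then maximizing over $Y\ge0$,
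$$a_n\,\mathbb E\Psi_n\le3n^{3/2}+5\sqrt{nY}-\frac{\mu Y}3\le3n^{3/2}+\frac{75n}{4\mu}.$$
Divide by $a_n\ge n^2/2$. ∎

### A.2 Putting the rounds together

Let $A_t=t(t+1)/2$, so that $t/\alpha_t=A_t$ and $A_t(1-\alpha_t)=A_{t-1}$. Define
$$E_t=\mathbb E\Big[A_t\big(F(x_t)-F(x^*)\big)+\frac b2\|z_t-x^*\|^2\Big].$$

Apply Lemma A.1 in round $t$, conditionally on the past, with $u=x^*$. On the left, discard $R(u_n)\ge0$. On the right, use $F(X(x^*))\le(1-\alpha_t)F(x_{t-1})+\alpha_tF(x^*)$. Multiply by $t$. Since $n\rho^2=1$ and $t\alpha_t\le2$, we get
$$E_t\le E_{t-1}+\frac{6t}{\sqrt n}+\frac{152}b.$$

Lemma 2.1 gives $E_0\le bd/2$. Sum over $t$ and divide by $A_T\ge T^2/2$:
$$\mathbb EF(x_T)-F(x^*)\le\frac{bd}{T^2}+\frac{304}{bT}+\frac6{\sqrt n}\le\frac{35\sqrt d}{T^{3/2}}+\frac6{\sqrt n}.$$
Passing from $F$ to $f$ adds at most $\rho=n^{-1/2}$. Each round makes $2n-1$ calls. ∎

## B Proof of Theorem 4.1

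### B.1 Lemma 4.3: the hidden preconditioner

We use the dyadic decomposition from the Rademacher–Menshov inequality. Let $Q=\sum_J\mathbf 1_J\mathbf 1_J^\top$, summed over the dyadic intervals $J=\{a2^i+1,\dots,(a+1)2^i\}$ contained in $[k]$. This matrix has three properties.

- Singletons are included, so $Q\succeq I$.
- Each index lies in at most $\ell$ intervals, so $Q_{ss}\le\ell$.
- Each prefix $[j]$ is a disjoint union of at most $\ell$ intervals. Hence $\langle\mathbf 1_{[j]},y\rangle\le\sqrt\ell\,\|y\|_Q$ for all $y$, which means $\|\mathbf 1_{[j]}\|_{Q^{-1}}\le\sqrt\ell$.

Set $H_\pi=\ell\,U_\pi Q^{-1}U_\pi^\top+I/k$. For every $x$,
$$\langle v_s^\pi,x\rangle\le\sqrt{Q_{ss}}\,\|U_\pi^\top x\|_{Q^{-1}}\le\|x\|_{H_\pi},$$
which proves the dual norm bound. By Lemma 4.2(3), every leaf $\pi'$ satisfies
$$\|x_{\pi'}\|_{H_\pi}^2\le16\big(\ell(\sqrt\ell+2)^2+1\big)\le160\ell^2.$$
Points of the unit ball have squared $H_\pi$-norm at most $\ell+1$. The diameter of $K$ is therefore at most $2\sqrt{160}\,\ell\le26\ell$. ∎

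### B.2 What one answer reveals

Let $P_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$. Call $x$ *$t$-quiet* if for every $s>t$,
$$|\langle v_s,w_t(x)\rangle|\le\tau\qquad\text{and}\qquad|\langle v_s,P_tx\rangle|\le\tau\|P_tx\|.\tag{8}$$

**Lemma B.1.** *Let $t<k$. There are rules, not depending on $\pi$, that at every $t$-quiet point $x$ compute $\tilde g(x)$ from $(x,v_1,\dots,v_t)$, and compute $f_\pi(x)$ and $g(x)$ from $(x,v_1,\dots,v_{t+1})$. At every such point, $f_\pi(x)\ge2$.*

*Proof.* By (8), $w_t(x)\in\Omega_k\subseteq\Omega_t$. Hence $W_k(x)=W_t(x)$. The maximizers over $\Omega_k$ form a subset of those over $\Omega_t$, and this subset contains $w_t(x)$. So $w_k(x)=w_t(x)$. Both $V(x)$ and $w_k(x)$ can thus be computed from $(x,v_1,\dots,v_t)$.

Every unit vector in the range of $P_t$ belongs to $\Omega_t$, so $W_t(x)\ge\|P_tx\|$. For $s>t$, it follows that
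$$|\langle v_s,x\rangle|=|\langle v_s,P_tx\rangle|\le\tau W_t(x)=\frac{V(x)}{10k}.$$

*Case $V(x)<5$.* These inner products are all below $1/(2k)$ in absolute value. They are replaced by zero in $\tilde h$, which determines $\tilde g(x)$.

Also, $h_{t+1}(x)>h_s(x)$ for $s>t+1$. So $h(x)$ and $\sigma$ are determined by the first $t+1$ pieces, which gives $f_\pi(x)$ and $g(x)$. Finally, $\varphi(r)\ge r-1/2$ implies $f_\pi(x)\ge h_k(x)-1/2\ge2$.

*Case $V(x)\ge5$.* Each piece of $h$ or $\tilde h$ with index $s>t$ is at most $4+V(x)/10<V(x)$. Both $\varphi$ and $\varphi'$ vanish on $(-\infty,0]$. Deleting these pieces therefore changes none of $f_\pi(x)$, $\theta$, $\tilde\theta$ and $\theta v_\sigma$, where an empty maximum is read as $-\infty$. Finally, $f_\pi(x)\ge V(x)\ge5$. ∎

The rules in this proof are defined at every $x$, although they need not be correct at points that are not quiet.

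### B.3 Proposition 4.4: all queries are quiet

Draw $\pi$ uniformly. Condition on the algorithm's random seed and on the oracle coins $\xi_1,\dots,\xi_N$, which are independent of $\pi$. Suppose that $\sum_i\xi_i<k$, and put $t_i=\sum_{j<i}\xi_j$.

Consider an auxiliary run in which call $i$ is answered by (5), evaluated with the rules of Lemma B.1 for $t=t_i$. This answer uses only $v_1,\dots,v_{t_i+\xi_i}$. The same is true of the function value when $p=1$.

Let $y_1,\dots,y_N$ be the queries of this run, and let $y_{N+1}$ be its output. By induction, $y_i$ is a function of $\pi_1,\dots,\pi_{t_i}$. So are $w_{t_i}(y_i)$ and $P_{t_i}y_i$.

Fix $i$ and $s>t_i$, and condition on $\pi_1,\dots,\pi_{s-1}$. The child $\pi_s$ is still uniform. By Lemma 4.2(2), each inequality in (8) fails with probability at most $d^{-3}$. Thus every $y_i$ is $t_i$-quiet, except with probability at most $2k(N+1)d^{-3}\le1/2$.

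On this event, the auxiliary run and the real run coincide, by induction on $i$. The output then has value at least 2 by Lemma B.1, so its error is at least 1 by (4). Errors are always nonnegative. Averaging over the coins, the seed and $\pi$ proves the proposition. ∎

### B.4 Choosing the parameters

*Small dimension.* If $d<d_0$, then $\psi(d,N)\le CN^{-1/2}$. The classical bound $\mathsf{Risk}(d,N)\ge cN^{-1/2}$ [NY83] suffices. Assume now that $d\ge d_0$.

*Budgets $N\le d$.* Take
$$k=\Big\lfloor\frac{c_0(Nd)^{1/4}}{\sqrt{\ln d}}\Big\rfloor,\qquad p=\min\Big\{1,\frac k{2N}\Big\}.$$
Then (3) holds, and Markov's inequality gives $\Pr(\mathrm{Bin}(N,p)<k)\ge1/2$. After rescaling, Proposition 4.4 yields $\mathsf{Risk}(K,N)\ge1/(4LD)$. We have $D\le C\ln d$, and by (6),
$$L\le10k^{3/2}\tau+2+2\sqrt{2N/k}\le C\big(1+N^{3/8}d^{-1/8}\ln^{1/4}d\big).$$
Therefore
$$\mathsf{Risk}(K,N)\ge\frac{c\,\min\{1,d^{1/8}N^{-3/8}\}}{\ln^{5/4}d}.\tag{9}$$

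*Budgets $N>d$.* Use the body constructed for budget $d$, and let $q=d/(2N)$. Given an admissible instance with objective $f$, form a new one with objective $\sqrt q\,f$. With probability $q$, its oracle calls the original oracle and divides the answer by $\sqrt q$. Otherwise it returns zero. The new instance is admissible.

Run any $N$-call algorithm on the new instance. With probability at least $1/2$, at most $d$ of the $N$ coins come up heads. Draw the coins in advance, conditioned on this event. The result is a $d$-call algorithm for the original instance, and the conditioning at most doubles the expected error. Hence
$$\sqrt q\,\mathsf{Risk}(K,d)\le2\,\mathsf{Risk}(K,N).$$
Applying (9) at budget $d$ gives $\mathsf{Risk}(K,N)\ge c\,d^{1/4}N^{-1/2}/\ln^{5/4}d$. ∎

## C Proofs of Structural Lemmas and Proposition 3.2

### C.1 Lemma 3.4

Let $\bar g(y)\in\partial f(y)$ be the mean of the oracle at $y$. Since $\|\bar g\|_*\le1$, the function $f$ is 1-Lipschitz in $\|\cdot\|_H$. Convexity and this Lipschitz bound pass to $F$. By Jensen's inequality and Lemma 2.1,
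$$0\le F(x)-f(x)\le\rho\,\mathbb E\|Z\|_H\le\rho\sqrt{\operatorname{tr}H}\le\rho.$$

Almost everywhere, $f$ is differentiable with gradient $\bar g$. Thus $\nabla F(x)=\int\nu_x\bar g$, which gives the means of both estimators. The second moment bound for $\mathsf{Grad}$ is (1). For $\mathsf{Diff}$,
$$\mathbb E\|\mathsf{Diff}(x,x')\|_*^2\le2\int\frac{(\nu_{x'}-\nu_x)^2}{\nu_{x'}+\nu_x}\le4\int\big(\sqrt{\nu_{x'}}-\sqrt{\nu_x}\big)^2=8\Big(1-e^{-\|x'-x\|^2/(8\rho^2)}\Big)\le\frac{\|x'-x\|^2}{\rho^2}.$$
Jensen's inequality now gives $\|\nabla F(x')-\nabla F(x)\|_*\le\|x'-x\|/\rho$. Integrating along the segment from $x$ to $x'$ proves (2). ∎

### C.2 Lemma 4.2

*Lists of directions.* Let $d/2\le m\le d$, and draw $B$ independent uniform unit vectors in $\mathbb R^m$. For $z\ne0$, the set $\{u:|\langle u,z\rangle|>\tau\|z\|\}$ is a disjoint union of two halfspaces. By (F1), its measure is at most $2d^{-4}$.

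By (F3), some realization gives all these sets empirical measure at most $2d^{-4}+C\sqrt{d/B}\le d^{-3}$. Fix one such list for each $m$.

*The tree.* Work down from the root. At a node of depth $s<k$, take the orthogonal complement of the $s$ vectors on the path to that node. Using fresh randomness, choose a uniformly random linear isometry from $\mathbb R^{d-s}$ onto this complement. Assign the image of the fixed list to the children.

Property 1 holds by construction. Property 2 holds because projecting $z$ onto the complement preserves its inner products with the children's vectors and does not increase its norm.

*Pairs of leaves.* Property 3 is immediate when $\pi=\pi'$. Otherwise, let $j<k$ be the length of their common prefix. The first $j$ terms of $U_\pi^\top\sum_sv_s^{\pi'}$ sum to $\mathbf 1_{[j]}$, and the next term has norm at most one. It remains to show that
$$\|U_\pi^\top\zeta\|\le1,\qquad\text{where }\zeta=\sum_{s\ge j+2}v_s^{\pi'}.$$

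Condition on the isometries at the nodes of the path to $\pi$. This fixes $U_\pi$ and $v_1^{\pi'},\dots,v_{j+1}^{\pi'}$. The later vectors of $\pi'$ form a uniformly random orthonormal frame in a subspace of dimension $d-j-1\ge d/2$. Hence $\zeta$ is uniform on a sphere of radius at most $\sqrt k$ in that subspace.

On the unit sphere of the subspace, $u\mapsto\|U_\pi^\top u\|$ is 1-Lipschitz and has mean at most $\sqrt{2k/d}$. By (F2), with failure probability less than $B^{-2k}$,
$$\|U_\pi^\top\zeta\|\le\sqrt k\Big(\sqrt{2k/d}+C\sqrt{k\ln B/d}\Big)\le Ck\sqrt{(\ln d)/d}\le1,$$
provided $c_0$ is small enough. A union bound over the fewer than $B^{2k}$ pairs of distinct leaves shows that a suitable tree exists. ∎

### C.3 Proposition 3.2

Put $K$ in position, and set $\lambda=N/d$ and $\eta^2=2N/\sqrt d$. Start at any $x_1\in K$. Let $g_t$ be the oracle's answer at $x_t$, and define
$$S_t=\sum_{i\le t}g_ig_i^\top,\qquad M_t=\lambda I+S_t,\qquad x_{t+1}=\arg\min_{x\in K}\|x-x_t+\eta M_t^{-1}g_t\|_{M_t}.$$
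Projection is nonexpansive in $\|\cdot\|_{M_t}$, so
$$2\eta\langle g_t,x_t-x^*\rangle\le\|x_t-x^*\|_{M_t}^2-\|x_{t+1}-x^*\|_{M_t}^2+\eta^2g_t^\top M_t^{-1}g_t.$$
We have $g_t^\top M_t^{-1}g_t=1-\det M_{t-1}/\det M_t\le\ln(\det M_t/\det M_{t-1})$. Summing over $t$ gives
$$2\eta\sum_t\langle g_t,x_t-x^*\rangle\le\lambda d+\sum_t\langle g_t,x_t-x^*\rangle^2+\eta^2\ln\det(I+S_N/\lambda).$$

Let $\Gamma=\sum_t\|g_t\|_*^2=\operatorname{tr}(H^{-1}S_N)$, so that $\mathbb E\Gamma\le N$. By (1), the sum on the right is at most $\Gamma$. The inequality $\ln(1+a)\le\sqrt a$, Cauchy–Schwarz and Lemma 2.1 give
$$\ln\det(I+S_N/\lambda)\le\frac{\operatorname{tr}S_N^{1/2}}{\sqrt\lambda}\le\sqrt{\frac{\Gamma\operatorname{tr}H}\lambda}\le\sqrt{\Gamma/\lambda}.$$
Therefore
$$\mathbb E\sum_t\langle g_t,x_t-x^*\rangle\le\frac{2N+\eta^2\sqrt d}{2\eta}=\sqrt{2N}\,d^{1/4}.$$
By unbiasedness and convexity, the average of $x_1,\dots,x_N$ has expected error at most $\sqrt2\,d^{1/4}N^{-1/2}$. ∎
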